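# Federated Split Learning with Narrow Auxiliary Networks: Limits of Linear Convolutional Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated split learning (FSL), an auxiliary network lets clients train without gradients from the server. Mu and Shen shrink this network to a $1\times1$ convolution with $c$ channels followed by a fully connected softmax layer. We determine the worst-case cost of this design for $K$ classes. We consider population risks, shift-invariant data, and an unrestricted client that minimizes its local loss with an arbitrarily small quadratic penalty on its output. For every fixed $\gamma\in(0,1)$ and $c\le K^{1-\gamma}$, the unavoidable loss in top-1 accuracy is $\Theta(\min\{1,(\ln K)/c\})$ as $K\to\infty$. The unavoidable loss in cross-entropy is within both a constant factor and four nats of $\ln\frac{K}{c+1}$, for every $c<K$. The lower bounds hold even when the auxiliary weights are chosen with full knowledge of the data distribution, the smashed data have infinite precision, and the server model is arbitrary. They rest on a family of distributions for which every linear statistic of the class posterior carries a bounded amount of information per dimension.

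## I. Introduction

Federated split learning [2] places the first layers of a network on the clients and the rest on a server. Clients upload the activations at the cut layer, called smashed data, and wait for gradients. Local-loss training [3], [4] removes this wait by attaching a small classifier, the auxiliary network or *head*, to the client-side model.

The CSE-FSL method of Mu and Shen [1] combines local losses with infrequent uploads and one shared server-side model. The head then becomes a cost of its own, since it is stored on every device and exchanged at every aggregation. In the F-EMNIST experiment of [1], a fully connected head has 571,454 parameters, against 18,816 for the client-side model. Inserting a $1\times1$ convolution with two output channels reduces the head to 18,048 parameters, at a small observed loss of accuracy.

How far can the number of channels be reduced? The convergence analysis in [1] does not address this question. It concerns stationarity of the server objective *given* the locally optimal client, whereas the head determines which client is locally optimal. A narrow head may predict poorly and still produce features that a strong server can decode. A lower bound must therefore cover every server. Because the head is trained, one data distribution must also defeat every choice of its weights.

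We prove such bounds. All results concern the population model of Section III, with shift-invariant data and an unrestricted, quadratically penalized client.

- **Accuracy.** With the best $c$-channel head and the best server, the worst-case accuracy gap is $\Theta(\min\{1,(\ln K)/c\})$ for large $K$ and $c\le K^{1-\gamma}$. The constants depend only on $\gamma$.
- **Nearly clean labels.** Suppose every input has a class of probability at least $1-\eta$, with $\eta\in(0,1/2)$ fixed. If $c=o(\ln K)$, the best server can still have accuracy at most $\eta+o(1)$.
- **Cross-entropy.** The worst-case gap is $\ln\frac K{c+1}$ up to a constant factor and up to four nats. It vanishes exactly when $c\ge K-1$.
- **Ways around the bounds.** Distinct frozen heads at $n$ IID clients act like one head with $nc$ channels, up to the width of the cut. Replacing softmax by a quantile loss gives an accuracy gap of at most $2/c$ for every $K$.

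The lower bounds are the main contribution. The matching upper bounds adapt known constructions.

Section II reviews earlier work and Section III gives the model. Section IV reduces the problem to linear sketching and constructs the hard distributions. Section V states the bounds, and Section VI concludes. Proofs are in the appendices.

## II. Related Works

**Local-loss split learning.** The analyses in [1], [3], [4] bound gradient norms of the separate objectives. Later methods align the head with server gradients [5] or use zeroth-order client updates [6]. Wang et al. [7] observe experimentally that greedy local losses discard information needed by later layers. We quantify this effect for the head of [1].

**Low-dimensional output layers.** A convex surrogate needs $K-1$ dimensions to be exactly consistent for the 0–1 loss [8]. The closest result to our cross-entropy bound is due to Rauh [9]. He shows that every $c$-dimensional exponential family on $K$ states has divergence at least $\ln\frac K{c+1}$ from some distribution, and that partition models nearly attain this value. There the family is fixed before the hard distribution is chosen.

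Work on the softmax bottleneck [10]–[12] allows learned weights, but bounds what the softmax layer itself can express. Our lower bounds allow learned weights and an arbitrary decoder simultaneously. We use the classical fact that fitting a softmax layer matches moments [11], [13].

**Label embeddings and sketches.** Zhang and Scott [14] bound the excess classification error of a label embedding by its coherence, which gives $O(\sqrt{(\ln K)/c})$ for random matrices. Count-Min hashing [15], applied to labels in [16], gives $O((\ln K)/c)$ for each distribution. We show that the latter order is optimal in the range above, even for embeddings adapted to the distribution.

Lower bounds for sparse recovery and heavy hitters [17]–[19] require recovering many coordinates or use signed noise with an $\ell_2$ guarantee. Our decoder sees real-valued measurements of a probability vector and needs only one approximately largest coordinate. As in [18], we combine an information bound with Fano's inequality. We also borrow from multiparty disjointness [20] the idea of splitting a planted coordinate among independent observations.

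## III. Local-Loss Split Learning Model

### A. The Learning Problem

Let $X$ be an image and $Y\in[K]$ its label, with $K\ge2$. Write $p=p(X)$ for the posterior, so that $p_y=\Pr(Y=y\mid X)$. Logarithms are natural, $e_y$ is a standard basis vector, and $|w|=\sum_yw_y$ for $w\ge0$.

The cut layer has $C$ channels and $P$ spatial positions. We index positions by the abelian group $G$ of cyclic shifts, which also acts on inputs.

**Assumption 1.** All clients have the same data distribution, and $(\tau X,Y)$ has the law of $(X,Y)$ for every $\tau\in G$.

A convolutional client computes the smashed data $(\varphi(\tau X))_{\tau\in G}$, where $\varphi$ takes values in $\mathbb R^C$. The head applies a $1\times1$ convolution $A\in\mathbb R^{c\times C}$, with $1\le c\le C$, and then a fully connected layer. No activation lies between the two. Its logits are
$$
o=b+\sum_{\tau\in G}B_\tau A\,\varphi(\tau X),\qquad B_\tau\in\mathbb R^{K\times c}.
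$$
The bias of the convolution is absorbed into $b$. The local loss is
$$
F_c(\varphi)=\mathbb E\Big[\ln\sum_y e^{o_y}-o_Y\Big]+\frac\lambda2\,\mathbb E\|\varphi(X)\|^2. \tag{1}
$$

**Assumption 2.** For the given head, the client minimizes (1) over all square-integrable $\varphi$, with some $\lambda>0$.

This is a population version of the unconstrained-features model [21]. It isolates the effect of the head from that of limited client capacity. Section IV-A discusses three variants.

**Assumption 3.** The server may use any measurable function of the smashed data.

### B. Performance Measures

The *accuracy gap* is the Bayes accuracy minus the accuracy of the best server. The *cross-entropy gap* is the loss of the best server minus $H(Y\mid X)$. Define
$$
R_{\rm acc}(K,c)=\sup_{\text{data}}\ \inf_{\text{heads}}\ (\text{accuracy gap}),
$$
and define $R_{\rm ce}(K,c)$ in the same way. The head is chosen after the data. These quantities concern the best possible server for the trained client, so more rounds, more uploads and more server copies cannot reduce them.

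### C. Challenges

A single real channel can hold arbitrarily much information. A client trained jointly with the server could output a scaled index of a fine quantization of $p$ and make both gaps arbitrarily small. Hence the width of the cut alone gives no lower bound.

Moreover, if $p$ takes finitely many values, one generic linear functional distinguishes all of them. Any argument based on a fixed finite set of posteriors therefore fails against a head chosen after the data.

## IV. Information Retained by a Narrow Auxiliary Network

### A. Auxiliary Network

Associate with each head the matrix
$$
V=\Big(\sum_{\tau}B_\tau A\Big)^{\!\top}\in\mathbb R^{C\times K}.
$$
It has rank at most $c$, and every such matrix arises from some head.

**Proposition 1.** *Under Assumptions 1 and 2, the optimal client is almost surely unique. Its smashed data and the vector $Vp(X)$ are functions of each other.*

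Thus only $c$ linear statistics of the posterior reach the server, although the fully connected layer has $Pc$ inputs. The two gaps are
$$
\min_{\hat y}\ \mathbb E\big[\max_yp_y-p_{\hat y(Vp)}\big]
\qquad\text{and}\qquad H(Y\mid Vp)-H(Y\mid p). \tag{2}
$$
Neither depends on $\lambda$. Every law of $p$ on the simplex is compatible with Assumption 1: let each pixel of $X$ equal $p$, and draw $Y$ from $p$. Our hard instances have this form.

The lower bounds also have consequences in three variants of Assumption 2.

1. *No penalty.* The objective in [1] has $\lambda=0$. In that case every client can be replaced by a function of $Vp$ without increasing (1), as shown in Appendix A. A client may retain further information, for example from its initialization, but a small local loss cannot guarantee this.
2. *Approximate stationarity.* Strong convexity gives $\|\varphi-\varphi^*\|_{L^2}\le\|\nabla F_c(\varphi)\|_{L^2}/\lambda$, where $\varphi^*$ is the optimum. Suppose the server's cross-entropy is $\Lambda$-Lipschitz in the smashed data, measured in root mean square over positions. Then its lower bound decreases by at most $\Lambda\|\nabla F_c(\varphi)\|_{L^2}/\lambda$.
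3. *A finite client with weight decay.* On our instances, let $\varphi=Mp$ be a linear convolution with penalty $\frac\lambda2\|M\|_F^2$. Stationarity in $M$ gives $\lambda M=-V\,\mathbb E[(\operatorname{softmax}(o)-e_Y)p^\top]$. Hence $\operatorname{rank}M\le c$, and all our lower bounds hold at every stationary point.

### B. Hard Distributions

Fix $s>0$ and let
$$
\nu(dx)=x^{-3/2}\,dx\quad\text{on }(0,1].
$$
Let $W_1,\dots,W_K$ be independent, each the sum of the points of a Poisson process with intensity $(s/K)\nu$. Then $\mathbb E|W|=2s$. Random probability vectors built from such sums go back to Kingman [22].

Choose a uniform class $U\in[K]$ and variables $J_1,\dots,J_m$ with a density $f$ on $(0,1]$. These variables and $W$ are mutually independent. Set
$$
S=W+(J_1+\dots+J_m)\,e_U,\qquad p=S/|S|. \tag{3}
$$
The vector $W$ is a nonnegative background with contributions at every small scale. It hides the planted class $U$ from all low-rank matrices at once.

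**Lemma 1.** *Suppose $f(x)\le\kappa x^{-3/2}$. For every real matrix $V$ of rank at most $c$,*
$$
I(U;Vp)\le\frac{2\kappa m^2(c+1)}{s}. \tag{4}
$$
*If $m=1$, then also*
$$
I(U;Vp)\le4(c+1)\ln(1+\kappa/s). \tag{5}
$$

The bounds involve neither $K$ nor the magnitude or precision of the entries of $V$. The proof compares two descriptions of a slight dilation of $W$. Dilation increases the entropy of a linear image in proportion to its rank. In distribution, it also adds independent jumps that look like the planted one. Each jump can therefore contribute only a limited amount of entropy. This comparison is in the spirit of de Bruijn identities for stable laws [23], but it requires no differentiation of entropy.

## V. Performance Analysis

### A. Accuracy and Cross-Entropy Analysis

Assumptions 1–3 hold throughout this subsection.

**Proposition 2.** *For $1\le c<K$,*
$$
R_{\rm acc}(K,c)\le\min\Big\{1,\frac{18\ln K}{c}\Big\}.
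$$
*For every $\gamma\in(0,1)$ there are $a_\gamma>0$ and $K_\gamma$ such that, whenever $K\ge K_\gamma$ and $1\le c\le K^{1-\gamma}$,*
$$
R_{\rm acc}(K,c)\ge a_\gamma\min\Big\{1,\frac{\ln K}{c}\Big\}.
$$

In particular, let $K$ be large and $K^{-1/2}\le\varepsilon\le\varepsilon_0$, for a small absolute constant $\varepsilon_0$. Then $\Theta(\varepsilon^{-1}\ln K)$ channels are necessary and sufficient for an accuracy gap of $\varepsilon$. The upper bound uses a frozen hashed head. We do not claim that cross-entropy training finds this head.

With too few channels, even a little label noise can destroy accuracy. Call a distribution *$\eta$-clean* if $\max_yp_y\ge1-\eta$ almost surely.

**Proposition 3.** *For every $K$ and $\eta\in(0,1/2)$ there is an $\eta$-clean distribution on which, for every $c$ and every $c$-channel head, every server has accuracy at most*
$$
\eta+\frac{9(c+1)\ln(17/\eta)}{\ln K}.
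$$
*Conversely, one fixed head with $c=\big\lceil\ln K/\ln\lceil1/(2\eta)\rceil\big\rceil$ channels has zero accuracy gap on all $\eta$-clean distributions.*

For $\eta\le1/4$, the number of channels needed to guarantee accuracy $1/2$ is thus $\Theta(1+\ln K/\ln(1/\eta))$.

We next consider cross-entropy, the objective that a softmax server minimizes.

**Proposition 4.** *Let $1\le c<K$ and $\rho=K/(c+1)$. Then*
$$
\max\Big\{\ln\rho-4,\ \frac{\ln\rho}{200}\Big\}\le R_{\rm ce}(K,c)\le\min\Big\{\ln\rho+\frac14,\ 2\ln\rho\Big\}. \tag{6}
$$
*The upper bound, increased by $\delta$, applies to every head whose minimized local loss is within $\delta$ of the infimum over heads.*

*Moreover, for every $s>0$ there is one distribution with uniform labels such that, for every $c$ and every $c$-channel head,*
$$
H(Y\mid X)\le2+\ln(2s+1/3),\qquad I(Y;\text{smashed data})\le\frac{c+1}{s}. \tag{7}
$$

At $s=1$, the input determines all but three nats of the label, yet the server receives at most $c+1$ nats, however large $K$ is.

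The two criteria therefore behave very differently. Any fixed accuracy tolerance can be met with $O(\ln K)$ channels. Any fixed cross-entropy tolerance requires $\Omega(K)$ channels in the worst case.

### B. Communication and Storage Analysis

Two changes to the design avoid these limits. The first omits the aggregation of the heads.

**Proposition 5.** *Suppose $n$ clients hold individual frozen $c$-channel heads, and their common $\varphi$ minimizes the average of their losses (1), with $\lambda>0$. Under Assumptions 1 and 3, the worst-case gaps for the best choice of heads are $R_{\rm acc}(K,c')$ and $R_{\rm ce}(K,c')$, where $c'=\min\{nc,C\}$. Both vanish when $c'\ge K-1$.*

The second changes the local loss. It uses the familiar observation that quantiles locate frequent items.

**Proposition 6.** *Under Assumptions 1–3, the softmax term in (1) can be replaced by a convex loss on $c$ spatially averaged channels such that the accuracy gap is at most $2/c$ for every data distribution.*

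Hence the factor $\ln K$ in Proposition 2 is a property of the softmax local loss and can be removed without adding channels.

Table I evaluates several heads at $K=62$, $C=64$ and $P=144$. These dimensions reproduce the F-EMNIST parameter counts in [1].

**Table I. Auxiliary parameters in each exchanged model**

| Head | Parameters | Worst-case cross-entropy gap |
|---|---:|---|
| Fully connected | 571,454 | zero |
| $1\times1$ convolution, $c=2$ | 18,048 | positive |
| Smallest lossless $1\times1$ convolution, $c=61$ | 548,635 | zero |
| Spatial average, then fully connected | 4,030 | zero |
| Individual frozen heads, $c=2$, $n=31$ | 0 | zero |

In our model, channel reduction can save only about 4% without loss. Spatial averaging, which [4] uses in its heads, saves more than 99%. Real F-EMNIST images are not shift-invariant and the client in [1] is shallow, so the table does not predict that experiment. Our constants are also not optimized for such small $K$.

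## VI. Conclusions

For shift-invariant data and an unrestricted penalized client, a linear convolutional softmax head passes a linear sketch of the posterior to the server. We determined the worst-case order of the resulting cross-entropy gap for all $c<K$, and of the accuracy gap for large $K$ and $c\le K^{1-\gamma}$. Neither training the head nor enlarging the server avoids these gaps. The accuracy gap for $c$ close to $K$ remains open, as does the accuracy of the particular head selected by cross-entropy training.

## Appendix A: Proof of Proposition 1

For $\sigma\in G$, commutativity gives $(\varphi\circ\sigma)(\tau X)=\varphi(\tau\sigma X)$. Assumption 1 then gives $F_c(\varphi\circ\sigma)=F_c(\varphi)$. Since $F_c$ is convex, the invariant function $\bar\varphi=P^{-1}\sum_\sigma\varphi\circ\sigma$ satisfies $F_c(\bar\varphi)\le F_c(\varphi)$.

Let $\Phi(u)=\ln\sum_y\exp(b_y+(V^\top u)_y)$. For invariant $\varphi$,
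$$
F_c(\varphi)=\mathbb E\Big[\Phi(\varphi(X))-\langle\varphi(X),Vp\rangle+\frac\lambda2\|\varphi(X)\|^2\Big]-\mathbb E\,b_Y. \tag{8}
$$
For each $v$, the function $\Phi(u)-\langle u,v\rangle+\frac\lambda2\|u\|^2$ has a unique minimizer $u^*(v)$. It is characterized by
$$
\nabla\Phi(u^*(v))+\lambda u^*(v)=v. \tag{9}
$$
The map $u^*$ is $1/\lambda$-Lipschitz, and (9) recovers $v$ from $u^*(v)$.

By Assumption 1, $p$ has an invariant version. Thus $\varphi^*=u^*(Vp)$ is bounded and invariant, and it minimizes the integrand of (8) pointwise. It is therefore a global minimizer, and strong convexity makes it unique. This proves the proposition.

For the variant $\lambda=0$, replace $\bar\varphi$ by $\mathbb E[\bar\varphi(X)\mid Vp]$. The linear term in (8) is unchanged, and Jensen's inequality shows that the first term does not increase. ∎

## Appendix B: Proof of Lemma 1

Let the rows of $M$ be a basis for the span of the rows of $V$ and the all-ones row. Then $M$ has $r\le c+1$ rows, and $Vp$ is a function of $MS$. It suffices to bound $I(U;MS)$. Put $t=s/K$ and $Z=MW$, and write $\mathsf h$ for differential entropy on $\mathbb R^r$.

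**Finiteness of the entropies.** The characteristic function of $W_y$ has modulus
$$
\exp\Big(-t|\xi|^{1/2}\int_0^{|\xi|}(1-\cos x)\,x^{-3/2}dx\Big).
$$
This is integrable in $\xi$, so $W_y$ has a bounded density. Since $M$ has $r$ independent columns, $Z$ has a bounded density too. It also has finite second moments.

Both properties persist when we add an independent vector $Q$ with finite second moments. All entropies below are therefore finite, and
$$
\mathsf h(Z+Q)-\mathsf h(Z)=I(Q;Z+Q)\ge0. \tag{10}
$$
The same identity holds with any such sum in place of $Z$.

**One planted jump.** Let $m=1$ and set
$$
D=\mathsf h(Z+J_1Me_U)-\mathsf h(Z).
$$
By (10) and data processing, $I(U;MS)\le D$.

Fix $\delta>0$. Multiply the Poisson points that define $W_y$ by $(1+\delta)^2$. The resulting process has intensity
$$
t(1+\delta)\,x^{-3/2}\,dx\quad\text{on }(0,(1+\delta)^2].
$$
This measure dominates $t\nu(dx)+(\delta t/\kappa)f(x)\,dx$. Superposition of Poisson processes therefore gives
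$$
(1+\delta)^2W\ \overset d=\ W+\sum_{i=1}^{N}J_i'e_{U_i}+W'. \tag{11}
$$
Here $N$ is Poisson with mean $\delta s/\kappa$, each $(J_i',U_i)$ is a copy of $(J_1,U)$, and $W'$ collects the remaining intensity. All these objects and $W$ are independent.

Apply $M$ to (11) and take entropies:
$$
\begin{aligned}
\mathsf h(Z)+2r\ln(1+\delta)
&\ge\mathsf h\Big(Z+\sum_{i\le N}J_i'Me_{U_i}\Big)\\
&\ge\sum_{k\ge0}\Pr(N=k)\,\mathsf h\Big(Z+\sum_{i\le k}J_i'Me_{U_i}\Big)\\
&\ge\mathsf h(Z)+\big(1-e^{-\delta s/\kappa}\big)D.
\end{aligned}
$$
The first inequality drops $MW'$ using (10). The second conditions on $N$. The third drops all jumps after the first, again using (10). Hence
$$
D\le\frac{2r\ln(1+\delta)}{1-e^{-\delta s/\kappa}}.
$$
Letting $\delta\downarrow0$ proves (4) for $m=1$. Taking $\delta=\kappa/s$ proves (5), because $2/(1-e^{-1})<4$.

**Several planted jumps.** Write $W=\sum_{j=1}^mW^{(j)}$, where the $W^{(j)}$ are independent backgrounds with parameter $s/m$. Let $S^{(j)}=W^{(j)}+J_je_U$. These vectors sum to $S$ and are conditionally independent given $U$. Therefore
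$$
I(U;MS)\le I\big(U;MS^{(1)},\dots,MS^{(m)}\big)\le\sum_{j=1}^mI\big(U;MS^{(j)}\big)\le m\cdot\frac{2\kappa r}{s/m}.
$$
This proves (4). ∎

## Appendix C: Proof of Proposition 2

We use Fano's inequality for the uniform class $U$. For every decoder $\hat y$,
$$
\Pr\big(\hat y(Vp)=U\big)\le\frac{I(U;Vp)+\ln2}{\ln K}. \tag{12}
$$

**Hiding the planted class.** In (3), take $f$ uniform on $[1/2,1]$, so that $\kappa=2$ is admissible. Choose
$$
k=\lceil2/\gamma\rceil,\qquad m=2(k+1),\qquad s=\max\Big\{1,\frac{16m^2(c+1)}{\ln K}\Big\}.
$$
Lemma 1 gives $I(U;Vp)\le\frac14\ln K$ for every $V$ of rank at most $c$. For large $K$, (12) gives $\Pr(\hat y=U)\le1/3$.

**Bounding the background.** We have $t=s/K\le32m^2K^{-\gamma}<1$ for large $K$. For $\theta\ge0$ and $x\in[0,1]$, convexity gives $e^{\theta x}-1\le x(e^\theta-1)$. Hence
$$
\mathbb Ee^{\theta W_y}=\exp\Big(t\int(e^{\theta x}-1)\,\nu(dx)\Big)\le\exp\big(2t(e^\theta-1)\big).
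$$
Taking $e^\theta=1/t$ and applying a union bound yields
$$
\Pr\big(\max_yW_y>k\big)\le Ke^2t^k\le\frac{e^2(32m^2)^k}{K}.
$$
Markov's inequality gives $\Pr(|W|>8s)\le1/4$. Thus, for $K\ge K_\gamma$, the event
$$
E=\{\max_yW_y\le k,\ |W|\le8s\}
$$
has probability at least $2/3$.

**Bounding the gap from below.** Let the data have the law of $p$ conditioned on $E$, with $Y$ drawn from $p$. This distribution does not depend on $V$.

The planted mass lies in $[k+1,m]$. On $E$, every $y\ne U$ therefore satisfies $p_U-p_y\ge1/(8s+m)$. Also $\Pr(\hat y=U\mid E)\le1/2$. By (2), the accuracy gap is at least
$$
\frac1{2(8s+m)}\ge\frac1{2(256m^2+m)}\min\Big\{1,\frac{\ln K}c\Big\},
$$
where we used $s\le32m^2\max\{1,c/\ln K\}$.

**Upper bound.** This is the Count-Min construction [15], [16]. Let $d=\lceil2\ln K\rceil\le3\ln K$. The claim is trivial if $c<d$, so let $w=\lfloor c/d\rfloor\ge c/(2d)$.

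Hash the classes uniformly into $w$ buckets, independently $d$ times. Take the bucket indicators as the nonzero rows of $V$. Let $\hat p_y$ be the smallest mass among the $d$ buckets containing $y$. Then $\hat p_y\ge p_y$.

In each repetition, the excess mass in the bucket of $y$ has mean at most $1/w$. Consequently $\Pr(\hat p_y>p_y+e/w)\le e^{-d}\le K^{-2}$. For every fixed $p$, predicting $\arg\max_y\hat p_y$ has expected regret at most
$$
\frac ew+\frac1K\le\frac{6e\ln K+1}{c}\le\frac{18\ln K}c.
$$
Averaging over $p$ shows that some choice of hashes attains this bound. ∎

## Appendix D: Proof of Proposition 3

**Lower bound.** In (3), take $m=1$, $s=\eta/8$ and $f$ uniform on $[1/2,1]$. By Markov's inequality, $E=\{|W|\le\eta/2\}$ has probability at least $1/2$. On this event,
$$
1-p_U\le|W|/J_1\le\eta.
$$
Hence the law of $p$ conditioned on $E$ is $\eta$-clean. By (5) and (12), every server has accuracy
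$$
\mathbb E[p_{\hat y}\mid E]\le\eta+2\Pr(\hat y=U)\le\eta+\frac{8(c+1)\ln(1+16/\eta)+2\ln2}{\ln K}.
$$
This is at most the stated bound.

**Upper bound.** Let $q=\lceil1/(2\eta)\rceil$, so that $q^c\ge K$. Take the columns of $V$ to be distinct points of $\{0,\dots,q-1\}^c$, padded with zeros. If $p_y\ge1-\eta$, then
$$
\|Vp-Ve_y\|_\infty\le\eta(q-1)<1/2.
$$
Rounding $Vp$ therefore identifies the most likely class. ∎

## Appendix E: Proof of Proposition 4

**Additive lower bound.** In (3), take $m=1$ and $f(x)=\frac12x^{-1/2}$, so that $\kappa=1/2$. This time let the label be the planted class, $Y=U$.

We first check that $p$ is its posterior. The Mecke formula [24, Theorem 4.1] states that a Poisson process $\Pi$ with intensity $\pi$ satisfies
$$
\mathbb E\sum_{x\in\Pi}\Psi(x,\Pi)=\int\mathbb E\,\Psi(x,\Pi+\delta_x)\,\pi(dx)
$$
for nonnegative measurable $\Psi$. With $t=s/K$, it gives
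$$
\mathbb E[W_y\psi(W)]=t\int x\,\mathbb E\psi(W+xe_y)\,\nu(dx)=2t\,\mathbb E\psi(W+J_1e_y).
$$
Thus $\Pr(Y=y,\ S\in dw)=\frac{w_y}{2s}\Pr(W\in dw)$, and so $\Pr(Y=y\mid S)=p_y$.

Since $\mathbb EJ_1=1/3$ and $\mathbb E\ln J_1=-2$,
$$
H(Y\mid p)=\mathbb E\ln\frac{|S|}{S_Y}\le\ln\mathbb E|S|-\mathbb E\ln J_1=\ln(2s+1/3)+2.
$$
Lemma 1 gives $I(Y;Vp)\le(c+1)/s$, which proves (7). At $s=c+1$, the gap is at least
$$
\ln K-3-\ln\big(2(c+1)+1/3\big)\ge\ln\rho-4.
$$

**Multiplicative lower bound.** For small $\rho$ we use a second distribution. Let $\xi\in[0,1]^K$ have density $q(w)=\prod_y2\sin^2(\pi w_y)$, extended by zero. This density is continuously differentiable on $\mathbb R^K$, and $\mathbb E\xi_y=1/2$. Define
$$
\Pr(Y=y,\ S\in dw)=\frac{2w_y}K\,q(w)\,dw.
$$
The posterior is again $p=S/|S|$.

Take $M$ as in Appendix B, and put $g(z)=\mathbb E[\xi\mid M\xi=z]\in[0,1]^K$. Since $M\xi$ determines $|\xi|$, we have $|g(M\xi)|=|\xi|$. Also $\Pr(Y=y\mid MS=z)=g_y(z)/|g(z)|$. Therefore
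$$
\begin{aligned}
H(Y\mid Vp)-H(Y\mid p)&\ge H(Y\mid MS)-H(Y\mid S)\\
&=\frac2K\sum_y\mathbb E\Big[\xi_y\ln\frac{\xi_y}{g_y(M\xi)}\Big]\\
&\ge\frac1K\,\mathbb E\|\xi-g(M\xi)\|^2.
\end{aligned} \tag{13}
$$
The last step uses $x\ln(x/z)-x+z\ge(x-z)^2/2$ on $[0,1]^2$.

We bound (13) by the van Trees argument [25]. Let $v$ be a unit vector in $\ker M$. The function $g(Mw)$ is constant on lines parallel to $v$. Integrating by parts along these lines gives
$$
\int\langle v,w-g(Mw)\rangle\,\partial_vq(w)\,dw=-1.
$$
The coordinate scores of $q$ are independent, with mean zero and variance $4\pi^2$. Hence $\int_{q>0}(\partial_vq)^2/q=4\pi^2$. By Cauchy–Schwarz,
$$
\mathbb E\langle v,\xi-g(M\xi)\rangle^2\ge\frac1{4\pi^2}.
$$
Sum over an orthonormal basis of $\ker M$, which has at least $K-c-1$ elements. By (13), the gap is at least $(1-1/\rho)/(4\pi^2)$.

If $\ln\rho\le5$, concavity gives $1-1/\rho\ge\frac{1-e^{-5}}5\ln\rho$, so this gap is at least $(\ln\rho)/200$. If $\ln\rho>5$, the additive bound is already at least $(\ln\rho)/5$.

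**Upper bound.** We use a partition model, as in [9]. Partition the classes at random into groups $\Gamma_0,\dots,\Gamma_c$ of sizes $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$. Let $\Gamma(y)$ be the group containing $y$, and let $\theta$ be the fractional part of $\rho$. For every $y$, the expected size of $\Gamma(y)$ is
$$
\rho+\frac{\theta(1-\theta)}{\rho}\le\min\{5\rho/4,\ \rho^2\}.
$$
The second bound uses $\theta\le\rho-1$. By Jensen's inequality, some partition has $\mathbb E\ln|\Gamma(Y)|$ at most the right side of (6).

Fix this partition, $\epsilon\in(0,1)$ and $L>0$. Put
$$
q_j=(1-\epsilon)\sum_{y\in\Gamma_j}p_y+\frac\epsilon{c+1},\qquad \varphi_j=\frac1L\ln\frac{q_j}{q_0}.
$$
Use $\varphi_1,\dots,\varphi_c$ as the client's channels and set the others to zero. Give each class $y\in\Gamma_j$ the logit $L\varphi_j-\ln|\Gamma_j|$. This is a $c$-channel head because $\varphi_0=0$, and it predicts $q_j/|\Gamma_j|$ for that class.

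Its cross-entropy is at most
$$
H(Y\mid X)+\mathbb E\ln|\Gamma(Y)|-\ln(1-\epsilon).
$$
The penalty tends to zero as $L\to\infty$. Letting $\epsilon\downarrow0$ shows that the infimum of the local loss exceeds $H(Y\mid X)$ by at most the right side of (6).

Finally, a server can copy any head, so its optimal cross-entropy is at most the local loss. This proves the upper bound and the statement about nearly optimal heads. ∎

## Appendix F: Proofs of Propositions 5 and 6

**Individual heads.** Let head $i$ have matrix $V_i$ and function $\Phi_i$. Appendix A applies to the average loss with $V=\frac1n\sum_iV_i$ and $\Phi=\frac1n\sum_i\Phi_i$. Hence the smashed data are again equivalent to $Vp$.

The averages of $n$ matrices of rank at most $c$ in $\mathbb R^{C\times K}$ are exactly the matrices of rank at most $\min\{nc,C\}$. This identifies the two gaps through (2). If $c'\ge K-1$, take $Vp$ to list $p_1,\dots,p_{K-1}$, which determine $p$. This proves Proposition 5. ∎

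**Quantile loss.** Put $\epsilon=1/(c(c+1))$, $\theta=\epsilon/(\lambda K)$ and $\alpha_j=j/(c+1)$. For the spatially averaged channels $u_1,\dots,u_c$, use the loss
$$
\sum_{j=1}^c\big[\alpha_j(\theta Y-u_j)_++(1-\alpha_j)(u_j-\theta Y)_+\big].
$$
The averaging argument of Appendix A again reduces the client's problem to pointwise minimization. The optimality conditions are
$$
\Pr(\theta Y<u_j\mid X)\le\alpha_j-\lambda u_j\le\Pr(\theta Y\le u_j\mid X).
$$
They force $0\le u_j\le\theta K$, and hence $0\le\lambda u_j\le\epsilon$.

For $y=0,\dots,K$, define
$$
F(y)=\Pr(Y\le y\mid X),\qquad \hat F(y)=\frac{\#\{j:u_j\le\theta y\}}{c+1}.
$$
If $\alpha_j<F(y)$, then $u_j\le\theta y$. If $u_j\le\theta y$, then $\alpha_j\le F(y)+\epsilon$. Consequently
$$
-\frac1{c+1}\le\hat F(y)-F(y)\le\epsilon.
$$
This interval has length $1/c$. The server's estimate $\hat F(y)-\hat F(y-1)$ is therefore within $1/c$ of $p_y$ for every $y$. Predicting a class with the largest estimate loses at most $2/c$. This proves Proposition 6. ∎
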